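# Infomax in the presence of weak sources: a threshold for source separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information $N$ noisy neurons with bounded monotone transfer functions can convey about an invertible mixture of $N$ independent sources, of which $r$ are as weak as the input noise. The sources share a density which is either log-concave with exponential tails ($\xi=0$) or has power-law tails of index $1/\xi>2$. The input and output noises are Gaussian and tend to zero, the input noise faster. We optimize over all weights and transfer functions. Up to a total error $O(r)$, uniform in $N$, each weak principal component with signal-to-noise ratio $\kappa$ contributes $\frac12\ln(\kappa+T)$, where $T=(N/r)^{1+2\xi}$. Under exact source separation it contributes only $\frac12\ln(\kappa+1)$. Far below the threshold $T$, a neuron is better employed as a check on the strong sources, even if the weak source could be recovered accurately.

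## 1 Introduction

The infomax principle [1] is one of the standard routes to Blind Source Separation (BSS). Let $N$ saturating neurons receive an invertible mixture of $N$ independent sources. If the output noise is small and the input noise negligible, the mutual information is maximal when each neuron extracts one source [2, 3].

Nadal, Korutcheva and Aires [4] examined sources of unequal strengths. They found that the separating solution survives at first order in the ratio $b^0/b$ of the input and output noise variances, a source of strength $\eta$ costing an amount proportional to $b^0/(b\eta^2)$. For very weak sources this expansion breaks down. They recommend keeping only the $m$ principal components spanned by the strong sources, and processing these with $m$ neurons.

This leaves $r=N-m$ neurons without a task. We ask what these neurons are worth, and how weak a source must be before it pays to take its neuron away. In the low-noise regime specified below, the threshold on the signal-to-noise ratio is $(N/r)^{1+2\xi}$, up to constants. It depends on the number of strong sources and on the exponent $\xi$ of their tails.

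The mechanism is simple. A neuron adapted to a density $\rho$ reads its source $s$ with an error $\sqrt b/\rho(s)$. Among $n$ sources, one typically lies so far in the tail that this error is $\sqrt b\,n^{1+\xi}$. A neuron reading the normalized sum of the $n$ sources reduces that error to about $\sqrt{bn}$, and so gains $(\frac12+\xi)\ln n$. The main work is to prove that no network does substantially better.

Linear networks with Gaussian inputs are known to give up weak principal components in favor of redundancy as the noise grows [1, 5]. For nonlinear networks with more neurons than inputs, Shriki, Sompolinsky and Lee [6] derived the low-noise criterion and a learning rule. Related criteria have been optimized numerically or approximately in [7, 8]. We know of no earlier determination of the global optimum, or of its growth with $N$. The repair of a few bad samples by linear checks is an old idea [9], which has also been applied to saturation [10].

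Section 2 defines the model. In section 3 we state the result and construct the networks which attain it. Section 4 bounds the performance of one neuron, and section 5 that of a whole network. A numerical example is worked out in section 6.

## 2 The Model

We take $N=m+r$ independent sources, $m,r\ge1$, with zero mean, unit variance and a common continuous density $\rho$. We assume one of the following.

* **Exponential tails, $\xi=0$.** The function $\ln\rho$ is concave and Lipschitz on $\mathbb R$, as for the Laplace and logistic laws.
* **Power-law tails, $0<\xi<1/2$.** The function $\rho(y)(1+|y|)^{1+1/\xi}$ lies between two positive constants, as for Student laws with finite variance.

We set $\beta=1/(1+\xi)$. The letters $C,c$ denote positive constants which **depend only on $\rho$**. Averages are written $\langle\cdot\rangle$, and $H[\cdot]$ is differential entropy.

As in [4], the signal $S$ is obtained by applying $M=\overline M\,\mathrm{diag}(\eta)$ to the sources, where $\overline M$ is a fixed invertible matrix. The network computes
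$$V_i=f_i(h_i)+\sqrt b\,\nu_i,\qquad h=J(S+\sqrt{b^0}\,\nu^0),\qquad i=1,\dots,N. \tag{1}$$
The noises $\nu,\nu^0$ are independent standard Gaussian vectors. The matrix $J$ and the monotone functions $f_i:\mathbb R\to[0,1]$ are arbitrary, and may depend on the noise levels.

At fixed $N$, we let $b\to0$ with $b^0/b\to0$. The $m$ strong sources keep fixed strengths. The $r$ weak ones have strengths which are fixed positive multiples of $\sqrt{b^0}$. We write $\delta=\sqrt b$ and $c_b=-\frac12\ln(2\pi eb)$. The **gain** of a network is
$$G=I(V;S)-m\,c_b .$$
Thus $m$ optimally adapted neurons which separate the strong sources have gain $o(1)$.

It is convenient to use source coordinates. Let $s$ and $s'$ be the vectors of strong and weak sources. Then $M^{-1}(S+\sqrt{b^0}\nu^0)=(x,x')$, where $\langle|x-s|^2\rangle=o(b)$, and $x'-s'$ is Gaussian with a fixed covariance. Write this covariance as $O^T\Lambda^{-1}O$, with $O$ orthogonal and $\Lambda=\mathrm{diag}(\kappa_1,\dots,\kappa_r)$.

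The noise covariance $b^0M^{-1}M^{-T}$ tends to $\mathrm{diag}(0,O^T\Lambda^{-1}O)$. Hence the $r$ smallest eigenvalues of $MM^T$ are asymptotic to $\kappa_ab^0$: the $\kappa_a$ are the signal-to-noise ratios of the weak principal components. With $w=Os'$ and $t=\Lambda^{1/2}Ox'$, the postsynaptic potentials (PSPs) are
$$h=Ux+Bt,\qquad t=\Lambda^{1/2}w+z. \tag{2}$$
Here $z$ is standard Gaussian and independent of the sources. The matrices $U$ ($N\times m$) and $B$ ($N\times r$) are arbitrary, and $t$ has covariance $D=1+\Lambda$.

Without loss of generality each $f_i$ is nondecreasing and each $h_i$ has unit variance. Then $(U,B)$ stays bounded as $b\to0$.

We shall often use the Gaussian bound on entropy. If $X\in\mathbb R^d$, and if $\hat X$ and a positive definite matrix $Y$ are functions of an observation $\mathcal O$, then
$$H[X|\mathcal O]\le\tfrac d2\ln2\pi-\tfrac12\langle\ln\det Y\rangle+\tfrac12\langle|Y^{1/2}(X-\hat X)|^2\rangle. \tag{3}$$

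## 3 Information processing with spare neurons

### 3.1 The maximal information

Let
$$T=(N/r)^{1+2\xi}.$$
For a class of networks, we write $\sup G\approx g$ when the lower and upper limits of $\sup G$, as $b\to0$, both lie in $[g-Cr,\,g+Cr]$.

**Theorem.** *Under the assumptions of section 2:*

*(a) Over all networks, $\ \sup G\approx\frac12\sum_a\ln(\kappa_a+T)$.*

*(b) Over the separating networks, $J=M^{-1}$, $\ \sup G\approx\frac12\sum_a\ln(\kappa_a+1)$.*

*(c) Over the networks whose $N$ neurons see only the projection of the input onto the $m$ largest principal components, $\ \sup G\approx\frac r2\ln T$.*

*(d) Let $\bar\kappa=\max_a\kappa_a$, and suppose that $1+\bar\kappa<T$. For networks whose gain is within $r$ of the supremum in (a), every limit point of $B$ as $b\to0$ has rank at most*
$$\frac{Cr}{\ln\big(T/(1+\bar\kappa)\big)}.$$

We prove the lower bounds now and the rest in section 5.

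### 3.2 Check neurons

Consider a block of $n$ strong sources. Let $F_\rho$ and $\Phi$ be the distribution functions of $\rho$ and of the standard Gaussian. We use $n$ separating neurons and one *check neuron*:
$$V_\alpha=F_\rho(x_\alpha)+\delta\nu_\alpha\quad(1\le\alpha\le n),\qquad V_0=\Phi\Big(n^{-1/2}\sum_\alpha x_\alpha\Big)+\delta\nu_0 .$$
With $\bar s=n^{-1/2}\sum_\alpha s_\alpha$, we claim that they convey at least $nc_b+g_n-o(1)$ about the block, where
$$g_n=\frac12\Big\langle\ln\Big(1+\frac{\Phi'(\bar s)^2}{n}\sum_\alpha\frac1{\rho(s_\alpha)^2}\Big)\Big\rangle. \tag{4}$$
This is the criterion of [6] evaluated on our network. We verify the inequality directly.

The vector $u=(F_\rho(s_\alpha))_\alpha$ is uniform on $(0,1)^n$, and $\Phi(\bar s)=\chi(u)$ with $\chi$ bounded and $C^1$. Let $v=(V_1,\dots,V_n)$ and $\zeta=(v-u)/\delta$. The information equals $-n\ln\delta-H[\zeta|v,V_0]$. Since $F_\rho$ is Lipschitz, $\zeta\to\nu=(\nu_1,\dots,\nu_n)$ in $L^2$.

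Fix a compact cube $\mathcal C\subset(0,1)^n$. If $v\in\mathcal C$, put $a=\nabla\chi(v)$ and $\omega=(\chi(v)-V_0)/\delta$. Otherwise put $a=0$ and $\omega=0$. Apply (3) with $Y=1+aa^T$ and $\hat\zeta=Y^{-1}a\omega$.

On the event $v\in\mathcal C$, the ratio $|\chi(v)-\chi(u)|/|v-u|$ is bounded. Therefore
$$Y\zeta-a\omega\to\nu+a_*\nu_0\quad\text{in }L^2,\qquad a_*=\nabla\chi(u)\,\mathbf 1_{u\in\mathcal C}.$$
Given $u$, this limit has covariance $1+a_*a_*^T$, so the last term of (3) tends to $n/2$. The information is thus at least $nc_b+\frac12\langle\ln(1+|a_*|^2)\rangle-o(1)$. Letting $\mathcal C$ increase proves the claim. Taking $a=0$ shows that a separating neuron alone conveys at least $c_b-o(1)$.

Next we estimate $g_n$. For $0<y\le\max\rho$ we have
$$P(\rho(s_\alpha)\le y)\ge cy^\beta.$$
For power-law tails this follows by integration. For $\xi=0$, take a point to the right of the mode at which $\rho=y$, and use the Lipschitz bound on $\ln\rho$ beyond it.

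It follows that $\langle\min_\alpha\rho(s_\alpha)^\beta\rangle\le\int_0^\infty e^{-cny}dy=1/(cn)$. Keeping only the largest term in (4) and using Jensen's inequality, we obtain
$$g_n\ge-\tfrac12\ln(2\pi en)+\Big\langle\max_\alpha\ln\frac1{\rho(s_\alpha)}\Big\rangle\ge\Big(\frac12+\xi\Big)\ln n-C. \tag{5}$$

### 3.3 Allocation of the neurons

A set $\mathcal K$ of weak components can be read by neurons with outputs $\Phi(t_a)+\delta\nu_a$. Mutual information is lower semicontinuous, so in the limit these convey about $w$ at least
$$I(t_{\mathcal K};w)\ge\tfrac12\sum_{a\in\mathcal K}\ln\kappa_a+H[w_{\mathcal K}]-H[z_{\mathcal K}]\ge\tfrac12\sum_{a\in\mathcal K}\ln\kappa_a-Cr. \tag{6}$$
We used $H[w_{\mathcal K}]\ge H[w]-H[w_{\mathcal K^c}]$, together with $H[w]=rH[\rho]$ and the unit variances.

For (a), give one neuron to each strong source and one to each component with $\kappa_a>T$. If $r\le m$, let the remaining neurons check disjoint blocks of size $n=\lfloor m/r\rfloor\ge N/4r$. By (5), each gains at least $\frac12\ln T-C$. If $r>m$, then $T\le4$ and we leave them silent.

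The information about independent groups of sources is at least the sum of the informations about each group. Hence
$$\liminf G\ge\tfrac12\sum_a\ln\max(\kappa_a,T)-Cr,$$
which is the lower bound in (a).

For (b), the weak neurons read the coordinates of $x'$, which determine $t$. They convey at least $I(t;w)-o(1)$, and we use (6) with $\mathcal K=\{a:\kappa_a>1\}$.

For (c), let $\Pi$ be the $m\times N$ projection onto the largest principal components, and write $M=(M_s,M_w)$. Since $M_w=O(\sqrt{b^0})$, the matrix $\Pi M_s$ has a bounded inverse. The projected input is therefore equivalent to
$$\tilde x=x+(\Pi M_s)^{-1}\Pi M_w\,x'=x+O(\sqrt{b^0})\,x'. \tag{7}$$
Section 3.2 used only $\langle|x-s|^2\rangle=o(b)$, so it applies to $\tilde x$. The construction for (a), with no neuron assigned to a weak component, gives the lower bound.

## 4 Information conveyed by a single neuron

In this section $h$ is one PSP, that is, any unit-variance linear combination of the sources and an independent Gaussian. Let $F$ be its distribution function and $Q=F^{-1}$. The entropy power inequality gives $H[h]\ge H[\rho]\ge-C$.

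### 4.1 Tails of the PSP

For $u\in(0,1)$ we introduce a maximal function of Calderón's type,
$$\Omega(u)^2=\sup_{a>0}\frac1{a^3}\int_{|u'-u|\le a}\big(Q(u')-Q(u)\big)^2du',$$
where $u'$ ranges over $(0,1)$.

**Lemma 1.** *For every $y>0$, the set $\{\Omega>y\}$ has measure at most $Cy^{-\beta}$.*

*Proof.* Put $d=\min(u,1-u)$.

If $\xi=0$, then $h$ is log-concave with unit variance, and its density at $Q(u)$ is at least $cd$ [11]. Hence
$$|Q(u')-Q(u)|\le C\Big|\ln\frac{u'}u\Big|+C\Big|\ln\frac{1-u'}{1-u}\Big|.$$
Since $\int_{y>0,\,|y-1|\le a}\ln^2y\,dy\le Ca^3$ for all $a>0$, we get $\Omega(u)\le C/d$.

If $\xi>0$, put $p=1/\xi>2$. We first check that $P(|h|>y)\le Cy^{-p}$ for $y\ge2$. Write $h$ as a sum of independent terms with coefficients $a_j$, where $\sum a_j^2=1$, and truncate each term at $y$. This changes the sum with probability at most $Cy^{-p}\sum|a_j|^p\le Cy^{-p}$, and shifts its mean by at most $1/y$. By Rosenthal's inequality, the centered truncated sum has absolute moment of order $p+1$ at most $Cy$. Markov's inequality gives the tail bound, so $|Q(u)|\le Cd^{-\xi}$.

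As $2\xi<1$, the radii $a\ge d/2$ then contribute at most $Cd^{-2-2\xi}$ to $\Omega^2$. This is at most $y^2$ when $d\ge d_0=Cy^{-\beta}$, for a suitable $C$. We may assume $d_0<1/2$.

For $d\ge d_0$ and $a<d/2$, the contribution is at most $2[(Q(u+a)-Q(u-a))/a]^2$. It involves only the measure $dQ$ on $[d_0/2,1-d_0/2]$, whose mass is at most $Cd_0^{-\xi}$. By the Hardy–Littlewood weak inequality, it exceeds $y^2$ on a set of measure at most $Cd_0^{-\xi}/y\le Cd_0$. ∎

### 4.2 Output entropy versus resolution

A neuron may resolve some values of its PSP poorly, but it then loses output entropy. We need this compensation with coefficient exactly one, since even a small fixed error per neuron would add up to order $N$.

**Lemma 2.** *Let $V=f(h)+\delta\nu$ and $\tau=\mathrm{Var}(h|V)$. For every $\epsilon>0$,*
$$H[V]+\tfrac12\big\langle\ln(1+\epsilon^2\tau/b)\big\rangle\le C\epsilon^\beta+o(1),$$
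*where $o(1)$ depends on $b$ alone.*

*Proof.* Let $q$ be the density of $V$, and let $\tilde q$ be its convolution with $e^{-|v|/\delta}/2\delta$. Fix $v$, and put $a=\delta\tilde q(v)$ and $\nu(u)=(v-f(Q(u)))/\delta$. Then
$$\delta q(v)=\int_0^1\Phi'(\nu(u))\,du,\qquad a\ge c\int_0^1e^{-|\nu(u)|}du .$$
Because $\nu(\cdot)$ is monotone, restricting the last integral to the interval between $u$ and $u'$ gives $a\ge c|u-u'|e^{-|\nu(u)|-|\nu(u')|}$. Consequently
$$\Phi'(\nu(u'))\le Ce^{-4|\nu(u')|}\le Ce^{4|\nu(u)|}\big(1+|u-u'|/a\big)^{-4}.$$
Summing over dyadic shells around $u$, we find for every $u$
$$\tau(v)\le\frac1{\delta q(v)}\int\big(Q(u')-Q(u)\big)^2\Phi'(\nu(u'))\,du'\le Cb\,\frac{\tilde q(v)^3}{q(v)}\,e^{4|\nu(u)|}\,\Omega(u)^2 .$$

Define $\Theta=\max(1,\tilde q^{3/2}q^{-1/2}/9)$. Take $v=V$ and $u=F(h)$, so that $\nu(u)$ is the actual noise $\nu$. Then
$$\tfrac12\ln(1+\epsilon^2\tau/b)\le\ln\Theta(V)+\tfrac12\ln\big(1+C\epsilon^2e^{4|\nu|}\Omega(u)^2\big).$$
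Here $u$ is uniform and independent of $\nu$. By Lemma 1, the last term has mean at most
$$C\epsilon^\beta\langle e^{2\beta|\nu|}\rangle\int_0^\infty\frac{y^{1-\beta}}{1+y^2}\,dy\le C\epsilon^\beta .$$

It remains to show that $\int q\ln(\Theta/q)\le o(1)$. We have the pointwise inequality
$$q\ln(\Theta/q)\le1-q+(\tilde q-2)_+-(q-2)_+. \tag{8}$$
If $\Theta=1$, it follows from $q\ln q-q+1\ge(q-2)_+$. If $\Theta>1$, the left side equals
$$\tfrac32q\ln\frac{\tilde q}{3q}-\tfrac12q\ln3\le\frac{\tilde q}2-2q,$$
while the right side is at least $\tilde q/2-2q$.

Both $q$ and $\tilde q$ are at most $C\delta^{-1}e^{-\mathrm{dist}(v,[0,1])/\delta}$. Outside $[-\sqrt\delta,1+\sqrt\delta]$, the integrand $q\ln(\Theta/q)$ is at most $\sqrt q+\tilde q$, whose integral there is $o(1)$. For small $\delta$, both densities are also below $2$ there.

On the interval itself we integrate (8). The term $1-q$ contributes $o(1)$, and $\int(\tilde q-2)_+\le\int(q-2)_+$ by Jensen's inequality. ∎

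### 4.3 An auxiliary measurement

We now give the receiver a second, coarser reading of the PSP. Such side information is a usual device in converse proofs. For $0<\epsilon\le1$ and an independent standard Gaussian $\nu'$, let
$$V'=h+(\delta/\epsilon)\nu',\qquad Z=(V,V'),\qquad\tau'=\mathrm{Var}(h|Z).$$
Then, for every $\lambda\in[0,1]$,
$$I(h;Z)+\frac{2\epsilon^2}b\langle\tau'\rangle+\frac\lambda2\Big\langle\ln\Big(1+\frac{\tau'}b\Big)\Big\rangle\le c_b+C(\epsilon^\beta+\lambda)+o(1). \tag{9}$$

To see this, put $y=\epsilon^2\tau/b$. Given $V$, the reading $V'$ brings information at most $\frac12\ln(1+y)$. Linear estimation gives $\langle\tau'|V\rangle\le\tau/(1+y)$. By Jensen's inequality, the left side of (9) is therefore at most $c_b+H[V]$ plus the mean of
$$\frac{1-\lambda}2\ln(1+y)+\frac\lambda2\ln\Big(1+y+\frac\tau b\Big)+\frac{2y}{1+y}\le\frac{1-\lambda}2\ln(1+e^4y)+\frac\lambda2\ln\Big(1+\frac{2\tau}b\Big)+2\lambda .$$
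We used $e^{4y/(1+y)}\le(1+e^4y)/(1+y)$, which follows from convexity. Now apply Lemma 2 with parameters $e^2\epsilon$ and $\sqrt2$, and average the two bounds with weights $1-\lambda$ and $\lambda$.

## 5 Information conveyed by the network

We consider any sequence of networks with $b\to0$ along which $(U,B)$ converges. With $A=B^TB/b$, we shall prove that
$$G\le\frac12\ln\frac{\det(T+DA)}{\det(1+A)}+Cr+o(1). \tag{10}$$
The ratio of determinants is at least $1$, as one sees by expanding in principal minors.

### 5.1 Reduction to uncorrelated errors

Suppose first that the limit of $U$ has rank less than $m$. Give every neuron an auxiliary measurement with $\epsilon=1$. By (9),
$$I(h_i;V_i|V_i')=I(h_i;Z_i)-I(h_i;V_i')\le C+o(1),$$
since $I(h_i;V_i')\ge H[h_i]+c_b$. For small $b$ it follows that
$$I(V;S)\le I(t;S)+I(V';S|t)+CN\le\tfrac12\ln\det D+\tfrac12\ln\det(1+2U^TU/b)+CN .$$
As $\det(b+2U^TU)\to0$, we get $G\to-\infty$, and (10) holds.

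Otherwise, choose a set $\mathcal I$ of $m$ rows which are linearly independent in the limit of $U$. Let $K$ be an $N\times r$ matrix with orthonormal columns such that $K^TU=0$. The numbers $\ell_i=(KK^T)_{ii}$ lie in $[0,1]$ and sum to $r$. Give neuron $i$ an auxiliary measurement with
$$\epsilon_i^2=\frac{\max(\ell_i,r/N)}T\quad(i\in\mathcal I),\qquad\epsilon_i=1\quad(i\notin\mathcal I).$$
By concavity and the definition of $T$,
$$\sum_i\epsilon_i^\beta\le r+N\Big(\frac{2r}{NT}\Big)^{\beta/2}\le3r. \tag{11}$$
This is the step which fixes the value of the threshold.

For $i\in\mathcal I$, draw $h_i^*$ from the posterior law of $h_i$ given $Z_i$ alone, using independent randomness. For $i\notin\mathcal I$, put $h_i^*=V_i'$. Let $e=h^*-h$.

**Lemma 3.** *Let $P$ be a matrix with columns $P_1,\dots,P_N$, which is a function of $Z_{\mathcal I}$ and is bounded uniformly in $b$. Then*
$$\langle|Pe|^2\rangle=\Big\langle\sum_{i\in\mathcal I}2\tau_i'|P_i|^2+b\sum_{i\notin\mathcal I}|P_i|^2\Big\rangle+o(b).$$

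*Proof.* For $i\notin\mathcal I$, the errors $e_i=\delta\nu_i'$ are centered and independent of one another and of $(Z_{\mathcal I},e_{\mathcal I})$. So only $\mathcal I$ needs attention.

Compare the true law of $(h_{\mathcal I},Z_{\mathcal I},h^*_{\mathcal I})$ with a modified law, in which $h_{\mathcal I}$ is redrawn from the product of the single-neuron posteriors. Under the modified law, given $Z_{\mathcal I}$, the $e_i$ are independent and centered with variances $2\tau_i'$. The formula is then exact.

Under both laws, $h_i-V_i'$ and $h_i^*-V_i'$ are Gaussian with variance $b/\epsilon_i^2$. Since $\epsilon_i^2\ge r/(NT)$, we have $\langle e_i^4\rangle=O(b^2)$. By the Cauchy–Schwarz inequality, it suffices to show that the total variation distance between the two laws tends to zero.

Translations and invertible linear maps act continuously on $L^1$. Hence the density $p$ of $h_{\mathcal I}$ converges in $L^1$ to some $p_\infty$. The product $\pi$ of its marginals converges to the product $\pi_\infty$ of the marginals of $p_\infty$.

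Let $\varrho=p/\pi$, and let $\langle\cdot\rangle_\pi$ denote the average when the same channels are fed with inputs of density $\pi$. Relative to this reference law, the true law has density $\varrho(h_{\mathcal I})$ and the modified law has density $\langle\varrho|Z_{\mathcal I}\rangle_\pi$. For any bounded Lipschitz function $g$,
$$\big\langle|\varrho-\langle\varrho|Z_{\mathcal I}\rangle_\pi|\big\rangle_\pi\le2\big\langle|\varrho(h_{\mathcal I})-g(V'_{\mathcal I})|\big\rangle_\pi\le2\int|p_\infty-g\pi_\infty|+o(1).$$
Since $p_\infty$ is absolutely continuous with respect to $\pi_\infty$, the last integral can be made arbitrarily small. ∎

### 5.2 The Mutual Information

Let $R[\cdot]$ denote redundancy, the relative entropy between a joint law and the product of its marginals. Given $h$, the $Z_i$ are independent of one another and of $(S,z)$. Therefore
$$I(V;S)\le I(Z;h)-I(Z;h|S)\le\sum_iI(h_i;Z_i)-R[Z]-I(Z;z|S). \tag{12}$$
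We bound the last two terms in turn.

**The redundancy.** We use the entropy form of the geometric Brascamp–Lieb inequality [12]. It states that if unit vectors $v_i$ and weights $c_i\ge0$ satisfy $\sum c_iv_iv_i^T=1$, then
$$H[X]\le\sum_ic_iH[v_i\cdot X]$$
for any random vector $X$ with a density and finite variance. Our use of it follows the bounds on marginals of product measures in [13].

Apply it on $\ker K^T$, conditionally on $K^Th^*$. The projection of the $i$-th coordinate vector onto this space has squared length $1-\ell_i$, which we take as $c_i$. Since $-(1-\ell)\ln(1-\ell)\le\ell$, and conditioning reduces entropy,
$$H[h^*]-H[K^Th^*]\le\sum_i(1-\ell_i)H[h_i^*]+r/2 .$$
Data processing and $H[h_i^*]\ge-C$ now give
$$R[Z]\ge R[h^*]\ge-H[K^Th^*]-Cr .$$
All these entropies are finite, because $R[Z]\le\sum_iI(h_i;Z_i)<\infty$.

We have $K^Th^*=K^TBt+K^Te$. Use (3) with no observation, with $\hat X=0$, and with $Y^{-1}=K^TBDB^TK+Tb$. The last term of (3) is at most $r+\langle|K^Te|^2\rangle/(Tb)$. Since $KK^T\le1$, we also have $\det Y^{-1}\le b^r\det(T+DA)$. Lemma 3 and $\ell_i/T\le\epsilon_i^2$ yield
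$$-R[Z]\le-rc_b+\tfrac12\ln\det(T+DA)+\sum_i\frac{2\epsilon_i^2}b\langle\tau_i'\rangle+Cr+o(1). \tag{13}$$

**The transmitted input noise.** Weights on the weak sources also transmit the noise $z$, and this is charged in (12). Let $\Sigma$ be diagonal, with entries $b+\tau_i'$ for $i\in\mathcal I$ and $b$ otherwise. Put
$$Y=1+B^T\Sigma^{-1}B,\qquad\hat z=Y^{-1}B^T\Sigma^{-1}\big(h^*-Us-B\Lambda^{1/2}w\big).$$
With $E=Y^{-1/2}B^T\Sigma^{-1/2}$, we have
$$Y^{1/2}(\hat z-z)=E\Sigma^{-1/2}e+E\Sigma^{-1/2}U(x-s)-Y^{-1/2}z,\qquad EE^T\le1 .$$
By Lemma 3 with $P=\delta E\Sigma^{-1/2}$, the first term has mean square at most $2r+o(1)$. The second has mean square $o(1)$, and the third at most $r$.

Given $(Z,S)$, the vector $h^*$ is independent of $z$. We may therefore apply (3) with observation $(Z,S,h^*)$, and find
$$I(Z;z|S)\ge\tfrac12\langle\ln\det Y\rangle-Cr-o(1).$$

Let $B_i^T$ be the rows of $B$. By the Cauchy–Binet formula, $\ln\det(1+\sum_ie^{-y_i}B_iB_i^T/b)$ is a convex function of $y$. Its gradient at zero has components $-\lambda_i$, where
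$$\lambda_i=B_i^T(b+B^TB)^{-1}B_i\in[0,1],\qquad\sum_i\lambda_i\le r.$$
The tangent-plane inequality gives
$$I(Z;z|S)\ge\tfrac12\ln\det(1+A)-\sum_i\frac{\lambda_i}2\Big\langle\ln\Big(1+\frac{\tau_i'}b\Big)\Big\rangle-Cr-o(1). \tag{14}$$

Insert (13) and (14) into (12). The terms belonging to neuron $i$ are exactly the left side of (9). By (11) and $\sum\lambda_i\le r$, their sum is at most $Nc_b+Cr+o(1)$. As $N-r=m$, this proves (10).

### 5.3 Maximization in the small noise limit

Every sequence of networks has a subsequence along which $(U,B)$ converges, so (10) controls the supremum. Expanding in principal minors,
$$\det(T+DA)=\sum_{\mathcal K}T^{r-|\mathcal K|}\det A_{\mathcal K}\prod_{a\in\mathcal K}(1+\kappa_a)\le\det(1+A)\prod_a(T+\kappa_a).$$
This proves (a).

For (b), let $V_s$ be the outputs of the $m$ strong neurons. Lemma 2, with $\epsilon\to0$, gives $H[V_i]\le o(1)$. Therefore
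$$I(V;S)\le I(t;S)+I(V_s;S|t)\le\tfrac12\sum_a\ln(1+\kappa_a)+mc_b+o(1). \tag{15}$$

For (c), Eq. (7) shows that $B=O(\sqrt{b^0})$. Then $A\to0$, and the ratio in (10) tends to $T^r$.

For (d), suppose that $B$ tends to a matrix of rank $k$. Then at least $k$ of the eigenvalues $\mu_a$ of $A$ tend to infinity. The ratio in (10) is at most
$$\prod_a\frac{T+(1+\bar\kappa)\mu_a}{1+\mu_a}\le T^{r-k}(1+\bar\kappa)^k+o(1).$$
By (a), these networks have $\liminf G\ge\frac r2\ln T-Cr$. Hence $k\ln(T/(1+\bar\kappa))\le Cr$. This completes the proof of the theorem. ∎

## 6 A numerical example

The effect is already present at ordinary network sizes. Take Laplace sources and a single weak source, and let the spare neuron check all $m$ strong sources.

For the unit-variance Laplace law, $\ln(1/\rho(s))$ is $\frac12\ln2$ plus a standard exponential variable. The maximum of $m$ independent standard exponentials has mean $\sum_{j\le m}1/j>\ln m+\gamma$, where $\gamma$ is Euler's constant. Since $e^{2\gamma}>\pi$, the first inequality in (5) gives
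$$g_m\ge\frac12\ln\frac{e^{2\gamma}m}{\pi e}>\frac12\ln\frac me .$$
By (15), a separating network gains at most $\frac12\ln(1+\kappa)+o(1)$. For small enough noise, it is therefore beaten whenever $1+\kappa\le m/e$.

For $N=144$, the dimension used in [4], this covers every $\kappa\le51$. At $\kappa=51$, a linear estimate recovers the weak source with a mean square error below 2% of its variance. Yet a network which ignores that source conveys more information.

## 7 Concluding remarks

Under our assumptions on the sources and the noise, the theorem puts a price on both ways of treating weak sources. Up to $O(r)$, the losses relative to the optimum are
$$\frac12\sum_a\ln\frac{\kappa_a+T}{\kappa_a+1}\quad\text{for separating all the sources,}$$
$$\frac12\sum_a\ln\Big(1+\frac{\kappa_a}T\Big)\quad\text{for projecting onto the $m$ largest principal components.}$$
The projection advocated in [4] is thus nearly optimal up to signal-to-noise ratios of order $T$, provided that the spare neurons are kept and used as checks. For fixed $r$ and $\kappa_a$, and $N$ large enough, part (d) shows that infomax itself removes the weak sources from the normalized PSPs: $B$ tends to zero.

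Part (c) also gives the value of overcompleteness. Adding $r$ neurons to a factorial code for $m$ such sources is worth $(\frac12+\xi)\,r\ln(N/r)+O(r)$.

We have not determined the constant in $O(r)$. When $r$ is comparable to $N$, the theorem says only that separation is optimal within that error. Nor have we determined how much information about the weak sources an exact maximizer retains through weights of order $\sqrt b$. Finally, our assumptions exclude bounded sources. For uniform sources $g_n$ stays bounded as $n$ grows, and it would be interesting to know whether the threshold does too.
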